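\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,algorithm,algorithmic,url}
\usepackage[authoryear]{natbib}
\let\epsilon\varepsilon
\let\phi\varphi
\def\x{{\boldsymbol{x}}}
\def\X{\mathcal X}
\def\C{\mathcal C}
\def\K{\mathcal K}
\def\E{\mathbb E}
\def\I{\mathbb I}
\def\ii{\mathrm i}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{defn}{Definition}
\newtheorem{prop}{Proposition}

\title{Counting change-points that cannot be located: sharp thresholds for time-series with recurring distributions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A time-series of length $n$ switches among $r$ unknown process distributions, at unknown times and in an arbitrary order. The number $\kappa$ of switches is to be estimated. Change-point methods obtain $\kappa$ by locating the changes, which requires the minimal segment length $L$ to grow with $n$. It is shown that segments of constant length suffice when $r$ is known. For independent observations with arbitrary distributions, $\kappa/n$ can be estimated consistently if and only if $L\ge 2r-1$, and $\kappa$ is then obtained to within $O_P(\sqrt n)$. The exact threshold is also found for finitely dependent data. For weak changes of size $\Delta$ the minimax error is of order $\min\{n/L,\sqrt{n/L}\,(L\Delta^2)^{1/2-r}\}$. It is attained by a finite-sample confidence interval that does not use $\Delta$. Constant length also suffices without mixing. The threshold is of order $rd$ for ergodic processes of rank $d$, which include hidden Markov processes with $d$ states, and it is finite for every compact analytic family of ergodic processes.
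\end{abstract}

\section{Introduction}
Finding the number of changes in a heterogeneous sequence is one of the basic tasks of change-point analysis. A sequence $\x:=X_1,\dots,X_n$ consists of $\kappa+1$ segments, each of length at least $L$. Every segment comes from one of $r$ unknown process distributions, which we call \emph{regimes}, and adjacent segments come from different regimes. The end-points of the segments and the order of the regimes are unknown, and no probabilistic model is assumed for them.

If the regimes are only known to be stationary ergodic, then $\kappa$ cannot be estimated \citep{R10}. \citet{KR13} showed that it can be once $r$ and $L$ are given, provided that $L$ is proportional to $n$. The number $r$ is often available: it may count the speakers in a conversation, or the states of a device. Their method locates candidate changes, clusters the pieces between them, and counts the boundaries between different clusters. They ask what rates are possible for independent or mixing data.

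In this paper we ask how much the knowledge of $r$ is worth. When a few regimes recur many times, each segment may carry very little information while the sequence as a whole carries a great deal. No change can then be located reliably. It may still be possible to tell how often the changes occur, and we determine when it is.

\textbf{Main Results.}
Write $N:=n/L$ for the largest possible number of segments, and let $\Delta$ be the smallest difference between the means of a bounded test function under two regimes.
\begin{itemize}
\item For independent observations, $\kappa/n$ can be estimated consistently if and only if $L\ge 2r-1$. If only observations at distance $g$ or more are independent, and the marginals of the regimes differ, the exact condition is $L\ge(2r-2)g+1$. Above the threshold the error is $O_P(\sqrt n)$ (Theorem~\ref{t:thr}).
\item An explicit algorithm returns a two-sided confidence interval for $\kappa$. It is valid for every $n$, for independent or strongly mixing data, however close the regimes are (Theorem~\ref{t:alg}).
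\item For independent data and small $L\Delta^2$, the minimax error is of order $\min\{N,\sqrt N(L\Delta^2)^{1/2-r}\}$, and this is the width of the interval (Theorems~\ref{t:alg} and~\ref{t:low}). Hence an error of $o_P(N)$ is achievable if and only if
\[
L\Delta^2\gg N^{-1/(2r-1)} .
\]
Locating the changes requires $L\Delta^2\gtrsim\log N$. Counting is thus easier than locating by a polynomial factor.
\item If the segments are independent, neither mixing nor different marginals are needed. For ergodic regimes of rank at most $d$ the threshold lies between $(2r-3)d+1$ and $4rd-2$. It is finite for every compact analytic family of ergodic processes, such as fractional Gaussian noise (Theorem~\ref{t:dep}).
\end{itemize}

\textbf{Related Work.}
For arbitrary stationary ergodic regimes, \citet{KR13,KR16} require segments of linear length. For independent data, $\kappa$ is usually estimated by penalization or multiscale testing \citep{Y88,FMS14}. These methods recover $\kappa$ together with the locations, and operate above the logarithmic boundary just mentioned \citep{WYR20,V23}. The upper confidence bounds on $\kappa$ in \citet{FMS14} need a lower bound on the size of the changes. \citet{HR26} prove that every distribution-free upper confidence bound on $\kappa$ is trivial. Theorem~\ref{t:alg} shows that for independent data $r$ and $L$ are enough to remove this obstacle.

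When the boundaries are \emph{known}, one has a mixture with grouped observations. An $r$-component mixture is identifiable from groups of size $2r-1$ and in general from no smaller ones \citep{T63,RSS14,VS19}. Theorem~\ref{t:thr} says that hiding the boundaries does not raise this threshold at all. The exponent $2r-1$ is also familiar from minimax rates for finite mixtures \citep{HK18,WY20}. From that literature we take the recovery of atoms from moments \citep[Prony's method; see][]{L89} and lower bounds by moment matching. Nonparametric switching models are known to be identifiable when the labels form a Markov chain of full rank \citep{GCR16,AHL16}, or when they are stationary and suitably dependent and the regimes are translates of one law \citep{GR16}. Here the labels are arbitrary.

The closest technical precursor is the observation that the expected sum of squared lag-$k$ differences is affine in $k$ for $k\le L$. It is due to \citet{MS99} and was put in exact form on a circle by \citet{HNX23}, who use it to estimate the noise variance. Lemma~\ref{l:gap} extends it to products of any order. Our dependent counterexamples use the measure of \citet{S85}.

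\textbf{Organization.}
Section~\ref{s:pre} contains the notation and two quoted facts, and Section~\ref{s:prob} states the problem. Section~\ref{s:main} gives the algorithm and the theorems with an informal explanation. The proofs are in Section~\ref{s:proof}. Section~\ref{s:ex} works out the smallest case, and Section~\ref{s:disc} lists limitations and open questions.

\section{Preliminaries}\label{s:pre}
Observations take values in $\X:=[0,1]$. A real-valued series is brought to this form by an increasing bijection of $\mathbb R$ onto $(0,1)$. We write $X_{i..j}$ for $X_i,\dots,X_j$. A process distribution is a probability measure on $\X^{\mathbb N}$, and stationarity and ergodicity refer to the shift. In the weak topology the stationary distributions form a compact metric space.

\begin{defn}[Range]
For a random sequence $\x=X_{1..n}$, let $\alpha(g)$ be the supremum of $|P(A\cap A')-P(A)P(A')|$ over all $t$, all $A\in\sigma(X_{1..t})$ and all $A'\in\sigma(X_{t+g..n})$. We say that $\x$ has range $g$ if $\alpha(g)\le 1/n$.
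\end{defn}
Independent sequences have range $1$, $m$-dependent ones have range $m+1$, and geometrically mixing ones have range $O(\log n)$.

\begin{prop}[\citealp{VR59}]\label{p:vr}
Let $U_1,\dots,U_p$ be complex random variables with $|U_j|\le1$. Suppose that $U_j$ is a function of $X_{a_j..b_j}$, where $a_{j+1}\ge b_j+g$. Then $|\E\prod_jU_j-\prod_j\E U_j|\le16(p-1)\alpha(g)$.
\end{prop}

A \emph{word} is a finite sequence $w=(k_1,\dots,k_m)$ of non-negative integers, and $|w|:=m$. We put $w(x_{1..m}):=\prod_jx_j^{k_j}$ and $\rho(w):=\E_\rho w(X_{1..m})$, with $\rho(\varnothing)=1$. The words of length $m$ determine any finite signed measure on $\X^m$. Concatenation is written $uv$.

\begin{defn}[Rank; cf.\ \citealp{G59}]
The rank of a function $F$ on words, and in particular of a process distribution, is the rank of the infinite matrix $(F(uv))_{u,v}$.
\end{defn}
A hidden Markov process with $d$ states and arbitrary emission laws has rank at most $d$. An ergodic process of finite rank need not be mixing.

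\begin{defn}[Analytic family]
An analytic family is a set $\{\rho_\theta:\theta\in\Theta\}$ of stationary ergodic distributions, where $\Theta$ is a compact cube in a Euclidean space and each map $\theta\mapsto\rho_\theta(w)$ is real-analytic on a neighborhood of $\Theta$.
\end{defn}
An example with long memory is fractional Gaussian noise with Hurst index in a compact subinterval of $(0,1)$.

\begin{prop}[\citealp{F67}]\label{p:fr}
The ring of germs of real-analytic functions along a compact cube is Noetherian.
\end{prop}

For a polynomial $A=\sum_kA_kz^k$ let $\|A\|:=\sum_k|A_k|$, so that $\|AA'\|\le\|A\|\|A'\|$. Given numbers $M_k$ and $T_{jk}$, we write $M(A):=\sum_kA_kM_k$ and $T(A,A'):=\sum_{j,k}A_jA'_kT_{jk}$. The \emph{Lagrange polynomials} of distinct points $u_1,\dots,u_r\in\mathbb C$ are $\ell_a(z):=\prod_{c\ne a}(z-u_c)/(u_a-u_c)$. They sum to $1$.

\section{Problem Formulation}\label{s:prob}
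Let $r\ge2$ and $n\ge2L$, and let $\rho_1,\dots,\rho_r$ be distinct, unknown, stationary ergodic distributions. Let $s_1,\dots,s_n\in\{1..r\}$ be an unknown deterministic sequence of labels. Its maximal constant runs are the \emph{segments}, and each has length at least $L$. On a segment with label $a$, the sample $\x$ is distributed as an initial piece of $\rho_a$. We set
\[
\kappa:=|\{t<n:s_t\ne s_{t+1}\}|,\qquad \pi_a:=\tfrac1n|\{t:s_t=a\}|,\qquad N:=n/L .
\]
An estimator $\hat\kappa$ receives $\x$, $r$ and $L$, and may be randomized. Since $\kappa\le N$, an error of $N$ is trivial. If the average segment length is of order $L$, an error of $o(N)$ means that $\hat\kappa/\kappa\to1$.

The joint law of the segments remains to be specified. We consider two models, and the estimator knows which one applies.
\begin{itemize}
\item In the model $\mathcal M_g$, the sample satisfies $\alpha(g)=0$ and the one-dimensional marginals of the regimes are pairwise different. In particular, $\mathcal M_1$ is the model of independent observations from $r$ arbitrary distinct laws.
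\item In the model $\mathcal I(\C)$, the regimes belong to a class $\C$ of stationary ergodic distributions and the segments are independent. The marginals of the regimes may coincide.
\end{itemize}

\begin{defn}[Countability]
The changes are countable at length $L$ in a model if there is an estimator with the following property. For any fixed regimes, and any sequence of samples from the model with $n\to\infty$ and $\liminf\min_a\pi_a>0$, we have $(\hat\kappa-\kappa)/n\to0$ in probability.
\end{defn}

\section{Main Results}\label{s:main}
\begin{algorithm}[t]
\caption{Counting by gap extrapolation}\label{alg}
\begin{algorithmic}
\STATE \textbf{input:} $\x$, $r$, $L$, range $g$, test function $f:\X\to[-1,1]$, level $\beta\in(0,1)$
\STATE \textbf{1. Transform the data.} Draw $\omega$ uniformly from $[0,1/2]$ and set
\begin{gather*}
K\gets2r-1,\quad h\gets\max\{1,\lfloor L/(2Kg)\rfloor\},\quad \tau\gets L-(Kh-1)g,\\
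\epsilon\gets\frac{39\,re^{r/4}L}{\tau\sqrt{\beta N}},\qquad Y_t\gets1+\frac{\ii\omega f(X_t)}{\sqrt h}\quad(\text{indices modulo }n).
\end{gather*}
\STATE \textbf{2. Extrapolate in the gaps.} Consider the sums
\begin{equation}\label{e:S}
\sum_{t=1}^nY_tY_{t+g_1}Y_{t+g_1+g_2}\cdots Y_{t+g_1+\dots+g_{p-1}} .
\end{equation}
Let $S_p$ be the sum with all gaps equal to $g$. Let $S_{p,j}$ be the same sum with $g_j$ increased to $g+\tau$. Put $D_{p,j}\gets(S_{p,j}-S_p)/\tau$ and
\begin{align*}
\hat M_k&\gets\frac1n\Big(S_{kh}-g\sum_{j=1}^{kh-1}D_{kh,j}\Big),\quad k=1..K,&\hat M_0&\gets1,\\
\hat T_{jk}&\gets D_{(j+k)h,\,jh}/N,\quad j,k=1..r-1,&\hat T_{jk}&\gets0\text{ if }jk=0 .
\end{align*}
\STATE \textbf{3. Find $r$ cluster centers.} Solve $\hat M(z^j\hat P)=0$, $j=0..r-1$, for a monic polynomial $\hat P$ of degree $r$. Let $\hat z_a$ be its roots, $\hat\delta$ their smallest mutual distance, $\hat\ell_a$ their Lagrange polynomials, and $\hat\pi_a\gets\hat M(\hat\ell_a)$.
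\STATE \textbf{4. Count the passages between clusters.}
\begin{gather*}
\hat\kappa\gets-N\operatorname{Re}\sum_a\hat T(\hat\ell_a,\hat\ell_a),\qquad
\hat\chi\gets2r(9/\hat\delta)^r\epsilon\max_a\frac{\|\hat\ell_a\|}{|\hat\pi_a|},\\
\hat R\gets1+N\Big(6\hat\chi+\epsilon\sum_a\|\hat\ell_a\|^2\Big).
\end{gather*}
\STATE \textbf{return:} $(\hat\kappa,\hat R)$. Return the \emph{default} $(0,N)$ instead if the system in Step~3 has no unique solution, or $\hat\delta=0$, or some $\hat\pi_a=0$, or $\hat R>N$.
\end{algorithmic}
\end{algorithm}

Our first result gives the exact segment length at which counting becomes possible.

\begin{thm}\label{t:thr}
In the model $\mathcal M_g$ the changes are countable at length $L$ if and only if $L\ge(2r-2)g+1$. In that case there is an estimator with $\hat\kappa-\kappa=O_P(\sqrt n)$. For independent observations the threshold is $L=2r-1$.
\end{thm}

The estimator is Algorithm~\ref{alg}, run with a random test function. For a given measurable $f$, let $m_a:=\E_{\rho_a}f(X_1)$. In the next theorem all parameters may depend on $n$.

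\begin{thm}\label{t:alg}
Let $\x$ have range $g$, let $L\ge(2r-2)g+1$, and let $(\hat\kappa,\hat R)$ be the output of Algorithm~\ref{alg}.
\begin{enumerate}
\item[(i)] With probability at least $1-\beta$ we have $|\hat\kappa-\kappa|\le\hat R$. This holds even if some of the $\pi_a$ vanish or some of the $m_a$ coincide.
\item[(ii)] Suppose that $\pi_a\ge\eta>0$ for all $a$, and that $|m_a-m_b|\ge\Delta>0$ for $a\ne b$. Then with probability at least $1-2\beta$,
\[
|\hat\kappa-\kappa|\le\hat R\le\min\Big\{N,\ C\Lambda\sqrt N\max\Big(1,\frac g{L\Delta^2}\Big)^{r-1/2}\Big\}.
\]
Here $C$ depends only on $r,\eta,\beta$, and $\Lambda:=L/(L-(2r-2)g)$.
\end{enumerate}
\end{thm}
Note that $\Lambda\le2r-1$ when $L\ge(2r-1)g$, which is always the case for $g=1$. For weak changes the bound cannot be improved, even by a point estimator that knows $\Delta$.

\begin{thm}\label{t:low}
For each $r\ge2$ there are $c,\eta,N_0>0$ with the following property. Let $N\ge N_0$, $0<L\Delta^2\le c$ and $f(x)=2x-1$. For every estimator there are regimes and labels, with independent binary observations, $\min_a\pi_a\ge\eta$ and $\min_{a\ne b}|m_a-m_b|\ge\Delta$, such that
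\[
P\Big(|\hat\kappa-\kappa|\ge c\min\{N,\sqrt N(L\Delta^2)^{1/2-r}\}\Big)\ge1/4 .
\]
\end{thm}
Thus for independent data, a small fixed $\eta$ and $N\to\infty$, a uniform error of $o_P(N)$ is possible exactly when $N(L\Delta^2)^{2r-1}\to\infty$. This allows $L\Delta^2\to0$. In that case a segment of length $L$ may carry asymptotically no information about its label, even for an observer who knows the regimes.

The last theorem concerns highly dependent regimes.

\begin{thm}\label{t:dep}
Consider the model $\mathcal I(\C)$.
\begin{enumerate}
\item[(i)] Let $\C$ be the class of all stationary ergodic distributions of rank at most $d$. The changes are countable at length $L$ if $L\ge4rd-2$, and are not countable if $L\le(2r-3)d$.
\item[(ii)] Let $\C$ be an analytic family. There is a finite $L_0(\C,r)$ such that the changes are countable at every length $L\ge L_0(\C,r)$.
\end{enumerate}
\end{thm}
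Letting $d\to\infty$ in (i) shows that no finite length serves all stationary ergodic regimes. Some restriction on $\C$ is therefore necessary.

The proofs are in Section~\ref{s:proof}; the idea is as follows. Suppose that we had $2r-1$ independent observations at \emph{each} time $t$. Their products would estimate the first $2r-1$ moments of the $r$-point distribution of the regime means, and these moments determine it. We have only one observation at each time, and a product of nearby observations may straddle a change. However, a window of span at most $L$ contains at most one change. As the window slides, each change falls into its $j$-th gap exactly $g_j$ times. The expected sum of products is therefore an \emph{affine function of the gaps}.

The value of this function at zero gaps is what simultaneous observations would have given, and it solves the clustering problem. Its slopes are moments of the matrix of transition counts. Once the clusters are known, the slopes give the trace of this matrix, and hence the number of changes. When $L$ is large, Step~1 lets $h$ observations act as a single bounded one, and magnifies a difference $\Delta$ in the means to about $\min(1,\sqrt h\Delta)$.

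For highly dependent regimes the products no longer factorize. The expected frequency of a short word is still given by a formula that involves one change at a time. We continue this formula to all words, although on long words it no longer describes the data. The result is a signed measure whose negative mass grows at the rate $\kappa/n$. Finite rank or analyticity ensures that the short words determine the continuation.

\textbf{Remark 1 (Computational Complexity).}
In $S_p$ and $S_{p,j}$, each term is obtained from the term $g$ positions earlier by a bounded number of multiplications and divisions. The algorithm uses $O(r^2h)$ such sums. It therefore takes $O(rnL)$ arithmetic operations, one $r\times r$ linear system, and the roots of one polynomial of degree $r$. For fixed $L$ the cost is linear in $n$.

\section{Proofs}\label{s:proof}
\subsection{Proof of Theorem~\ref{t:alg}}
Arrange the labels on a circle, so that $s_{n+1}=s_1$. This adds at most one change, and the changes remain at least $L$ apart. For $a\ne b$ let $Q_{ab}$ be the number of changes from $a$ to $b$ on the circle, and let $Q_{aa}:=-\sum_{b\ne a}Q_{ab}$. The rows of $Q$ sum to zero. So do its columns, because each regime is entered as often as it is left. Moreover,
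\begin{equation}\label{e:Q}
|\kappa+\operatorname{tr}Q|\le1,\qquad\sum_{a,b}|Q_{ab}|\le2N .
\end{equation}

\begin{lem}\label{l:gap}
Let $g_1,\dots,g_{p-1}$ be positive integers with sum at most $L$. Put $t_1:=0$ and $t_{j+1}:=t_j+g_j$. For all $y_1,\dots,y_r\in\mathbb C$,
\[
\sum_{t=1}^n\prod_{j=1}^py_{s_{t+t_j}}=n\sum_a\pi_ay_a^p+\sum_{j=1}^{p-1}g_j\sum_{a,b}Q_{ab}\,y_a^jy_b^{p-j}.
\]
\end{lem}
\begin{proof}
The window $t..t+t_p$ contains at most $L$ pairs of neighbors, hence at most one change. If it contains none, the product equals $y_{s_t}^p$. Consider a change from $s_c=a$ to $s_{c+1}=b$. There are exactly $g_j$ values of $t$ modulo $n$ with $t+t_j\le c<t+t_{j+1}$. For each of them the product equals $y_{s_t}^p+(y_a^jy_b^{p-j}-y_a^p)$. Summing over $t$ gives the claim.
\end{proof}

From now on $y_a:=1+\ii\omega m_a/\sqrt h$ and $z_a:=y_a^h$, so that $1\le|z_a|\le e^{1/8}$. Define
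\[
M_k:=\sum_a\pi_az_a^k,\qquad T_{jk}:=\frac1N\sum_{a,b}Q_{ab}z_a^jz_b^k .
\]
Then $M_0=1$, and $T_{jk}=0$ if $jk=0$. If $L\ge2Kg$ then $\tau\ge L/2$; otherwise $h=1$ and $\tau=L-(2r-2)g$. In both cases
\begin{equation}\label{e:h}
\tau\ge1,\qquad L/\tau\le2\Lambda,\qquad h\ge L/(4Kg).
\end{equation}

\begin{lem}\label{l:mom}
For every fixed $\omega$, with probability at least $1-\beta$,
\begin{equation}\label{e:good}
\max_{k\le K}|\hat M_k-M_k|\le\epsilon\quad\text{and}\quad\max_{j,k<r}|\hat T_{jk}-T_{jk}|\le\epsilon .
\end{equation}
\end{lem}
\begin{proof}
Let $S=\sum_tU_t$ be one of the sums \eqref{e:S} used by the algorithm. It has $p\le Kh$ factors, and its gaps are at least $g$ and sum to at most $L$. Since $|Y_t|^2\le1+1/(4h)$, we have $|U_t|\le B:=e^{r/4}$. Let $\bar S$ be obtained from $S$ by replacing each $Y_t$ with its mean $y_{s_t}$. By Lemma~\ref{l:gap}, replacing every $S$ with $\bar S$ turns $D_{p,j}$ into $\sum_{a,b}Q_{ab}y_a^jy_b^{p-j}$. It therefore turns $\hat M_k$ into $M_k$ and $\hat T_{jk}$ into $T_{jk}$.

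As $n\ge2L$, the indices in $U_t$ are still at least $g$ apart after reduction modulo $n$. Proposition~\ref{p:vr} and $\alpha(g)\le1/n$ give $|\E S-\bar S|\le16LB$. They also give $|\operatorname{Cov}(U_t,U_{t'})|\le16B^2/n$ whenever $t,t'\le n-L$ and $|t-t'|\ge L+g$. There are at most $6nL$ other pairs $(t,t')$, and each contributes at most $B^2$. Hence
\[
\E|S-\bar S|^2\le(256L^2+16n+6nL)B^2\le(13B)^2nL .
\]
The root mean square error of $D_{p,j}$ is thus at most $26B(L/\tau)\sqrt N$. Since $g(kh-1)\le L$, that of each $\hat M_k$ and each $\hat T_{jk}$ is at most $39B(L/\tau)/\sqrt N$. There are $K+(r-1)^2=r^2$ such statistics, and Chebyshev's inequality finishes the proof.
\end{proof}

\begin{lem}\label{l:sep}
Let $\min_{a\ne b}|m_a-m_b|\ge\Delta>0$ and $\delta:=\beta\min(1,\sqrt h\Delta)/(36r^2)$. With probability at least $1-\beta$ over $\omega$, we have $\min_{a\ne b}|z_a-z_b|\ge\delta$.
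\end{lem}
\begin{proof}
Take $m_a>m_b$, and put $u:=\sqrt h(m_a-m_b)$ and
\[
\phi(\omega):=h\arctan(\omega m_a/\sqrt h)-h\arctan(\omega m_b/\sqrt h).
\]
Since $|z_a|,|z_b|\ge1$, we have $|z_a-z_b|\ge|e^{\ii\phi}-1|\ge\frac12\operatorname{dist}(\phi,2\pi\mathbb Z)$. For $0\le c\le1/4$, the function $x/(1+cx^2)$ has derivative in $[1/3,1]$ on $[-1,1]$. Taking $c=\omega^2/h$ shows that $u/3\le\phi'\le u$. In particular $\phi$ takes values in $[0,u/2]$.

The points of $[0,u/2]$ within $2\delta$ of $2\pi\mathbb Z$ have measure at most $4\delta(2+u)$. Therefore
\[
P(|z_a-z_b|<\delta)\le2\cdot\frac3u\cdot4\delta(2+u)\le\frac{72\delta}{\min(1,u)}\le\frac{2\beta}{r^2}.
\]
It remains to sum over the pairs $a,b$.
\end{proof}

\begin{lem}\label{l:root}
Let $u_1,\dots,u_r\in\mathbb C$ be at mutual distance at least $\delta>0$, and let $\chi\le1$. Suppose that $v_1,\dots,v_r\in\mathbb C$ satisfy
\[
\prod_b|u_a-v_b|\le\frac{\chi}{2r}\Big(\frac\delta3\Big)^r\quad\text{for all }a .
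\]
Then the $v_a$ can be renumbered so that $|u_a-v_a|<\delta/3$ for all $a$. The Lagrange polynomials $\ell^u_a$ and $\ell^v_a$ of the two sets then satisfy, for all $b$,
\[
\sum_a|\ell^u_a(v_b)-\I\{a=b\}|\le\chi,\qquad\sum_a|\ell^v_a(u_b)-\I\{a=b\}|\le\chi .
\]
\end{lem}
\begin{proof}
The open discs of radius $\delta/3$ around the $u_a$ are disjoint, and each contains some $v_b$. Hence each contains exactly one, which gives the numbering. For $c\ne b$ we have $|v_b-v_c|\ge\delta/3$, and both $|v_b-u_c|$ and $|u_b-v_c|$ lie between $\frac23|u_b-u_c|$ and $\frac43|u_b-u_c|$.

Let $U(z):=\prod_c(z-u_c)$ and $V(z):=\prod_c(z-v_c)$. The preceding bounds give $|U(v_b)|\le2^{r-1}|V(u_b)|$. For $a\ne b$ we obtain
\[
|\ell^u_a(v_b)|\le\frac{|U(v_b)|}{(2\delta/3)\delta^{r-1}}\le\frac\chi{2r},\qquad|\ell^v_a(u_b)|\le\frac{|V(u_b)|}{(\delta/3)^r}\le\frac\chi{2r}.
\]
The term with $a=b$ is at most the sum of the others, because Lagrange polynomials sum to $1$.
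\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:alg}]
Assume \eqref{e:good}. Let $P(z):=\prod_a(z-z_a)$, so that $\|P\|\le3^r$.

\textbf{(i)} The default output is always correct, so suppose that it is not returned. Then $\hat R\le N$, and hence $\hat\chi\le1$. Division by $\hat P$ gives $P\hat\ell_a=A\hat P+P(\hat z_a)\hat\ell_a$ with $\deg A<r$. Thus $\hat M(P\hat\ell_a)=\hat\pi_aP(\hat z_a)$. On the other hand $M(P\hat\ell_a)=0$ and $\deg(P\hat\ell_a)=K$. It follows that
\[
\prod_b|\hat z_a-z_b|=|P(\hat z_a)|\le\frac{3^r\epsilon\|\hat\ell_a\|}{|\hat\pi_a|}\le\frac{\hat\chi}{2r}\Big(\frac{\hat\delta}3\Big)^r .
\]
Apply Lemma~\ref{l:root} with $u=\hat z$ and $v=z$. For all $b,c$, the number $\sum_a\hat\ell_a(z_b)\hat\ell_a(z_c)$ differs from $\I\{b=c\}$ by at most $2\hat\chi+\hat\chi^2\le3\hat\chi$. By \eqref{e:Q},
\[
\Big|N\sum_aT(\hat\ell_a,\hat\ell_a)-\operatorname{tr}Q\Big|\le6N\hat\chi .
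\]
Replacing $T$ with $\hat T$ costs at most $N\epsilon\sum_a\|\hat\ell_a\|^2$, and replacing $\operatorname{tr}Q$ with $-\kappa$ costs at most $1$. Hence $|\hat\kappa-\kappa|\le\hat R$.

\textbf{(ii)} Assume also the conclusion of Lemma~\ref{l:sep}. The two events together have probability at least $1-2\beta$. Put $\zeta:=\epsilon\delta^{1-2r}$, and let $C_1,C_2,\dots$ depend only on $r$ and $\eta$. By \eqref{e:h} and the definitions of $\epsilon$ and $\delta$, it suffices to show that $\hat R\le C_1N\zeta$. Since $\hat R\le N$ always holds, we may assume that $\zeta$ is below a small constant depending on $r$ and $\eta$.

The Lagrange polynomials $\ell_a$ of the $z_a$ satisfy $\|\ell_a\|\le(3/\delta)^{r-1}$. Let $A$ be a polynomial of degree at most $r$ with $\hat M(z^jA)=0$ for $j<r$. Then $\hat M(A\ell_a)=0$, so
\begin{equation}\label{e:A}
\eta|A(z_a)|\le|M(A\ell_a)|\le\epsilon\|A\|(3/\delta)^{r-1}.
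\end{equation}
From $A=A_rP+\sum_aA(z_a)\ell_a$ we get $\|A\|\le3^r|A_r|+C_2\zeta\|A\|$. Hence $\|A\|\le2\cdot3^r|A_r|$. In particular $A_r=0$ forces $A=0$, so the square linear system in Step~3 has a unique solution.

Taking $A=\hat P$ in \eqref{e:A} gives $|\hat P(z_a)|\le C_3\zeta\delta^r$. So Lemma~\ref{l:root} applies with $u=z$, $v=\hat z$ and $\chi=C_4\zeta$. It yields $\hat\delta\ge\delta/3$ and $|\hat z_a|\le2$, whence $\|\hat\ell_a\|\le(9/\delta)^{r-1}$. It also yields
\[
|\hat\pi_a-\pi_a|\le\epsilon\|\hat\ell_a\|+\Big|\sum_b\pi_b\hat\ell_a(z_b)-\pi_a\Big|\le C_5\zeta\le\eta/2 .
\]
Thus $\hat\chi$ and $\epsilon\sum_a\|\hat\ell_a\|^2$ are at most $C_6\zeta$. Since $N\zeta\ge N\epsilon\ge1$, the radius computed in Step~4 is at most $C_7N\zeta\le N$, and it is the one returned.
\end{proof}

\subsection{Proofs of Theorems~\ref{t:thr} and~\ref{t:low}}
For a finitely supported probability measure $\nu$, let $\operatorname{col}(\nu)$ be the sum of its squared weights. This is the probability that two independent draws coincide.

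\begin{lem}\label{l:path}
For each $r\ge2$ there are $A\ge1$, $\eta>0$ and probability measures $\nu_t$, $t\in[0,1]$, on $[-A,A]$ with the following properties.
\begin{enumerate}
\item[(a)] Each $\nu_t$ has mean zero and exactly $r$ atoms. The atoms are at least $1$ apart and have weights at least $2\eta$.
\item[(b)] The moments $\mu_k(t)$ of $\nu_t$ do not depend on $t$ for $k\le2r-2$. For all $k$, $|\mu_k(t)-\mu_k(t')|\le A^k|t-t'|$.
\item[(c)] $\operatorname{col}(\nu_0)\ne\operatorname{col}(\nu_1)$.
\end{enumerate}
\end{lem}
\begin{proof}
Let $u_j:=j$ for $j=0..2r-2$, and let $u_{2r-1}$ be large. The divided-difference weights $c_j:=1/\prod_{i\ne j}(u_j-u_i)$ alternate in sign and annihilate polynomials of degree at most $2r-2$. Let $\nu_0$ and $\nu_1$ put weights proportional to $|c_j|$ on the $u_j$ with even and with odd $j$, respectively. Their moments agree up to order $2r-2$.

As $u_{2r-1}\to\infty$, the weight of $u_{2r-1}$ tends to $0$, and that of any other $u_j$ tends to $2^{3-2r}\binom{2r-2}j$. So $\operatorname{col}(\nu_0)-\operatorname{col}(\nu_1)$ tends to
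\[
4^{3-2r}\sum_j(-1)^j\binom{2r-2}j^2=4^{3-2r}(-1)^{r-1}\binom{2r-2}{r-1}\ne0 .
\]
Fix $u_{2r-1}$ so that (c) holds.

Let $\nu_t$ be the $r$-point Gauss quadrature of $(1-t)\nu_0+t\nu_1$. This is the unique probability measure with $r$ atoms that has the same moments up to order $2r-1$, so the notation is consistent at $t=0,1$. Its atoms are the simple real roots of the monic orthogonal polynomial of degree $r$. The coefficients of that polynomial solve a linear system whose matrix is positive definite and independent of $t$, and whose right-hand side is affine in $t$. Hence the atoms and the weights are continuously differentiable on $[0,1]$. By compactness, (a) and (b) hold after one affine change of variable.
\end{proof}

Call a set of integers \emph{$g$-sparse} if its elements are at least $g$ apart. The next lemma is a special case of the construction of \citet{S85}; we include the short proof.

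\begin{lem}\label{l:sh}
For $\theta_1,\dots,\theta_n\in[0,1/(4g)]$ there is a unique law on $\{0,1\}^n$ such that
\begin{equation}\label{e:sh}
\E\prod_{t\in J}X_t=\I\{J\text{ is $g$-sparse}\}\prod_{t\in J}\theta_t\quad\text{for all }J\subset\{1..n\}.
\end{equation}
It satisfies $\alpha(g)=0$. For constant $\theta_t=\theta$ these laws are the marginals of a stationary ergodic process $H_\theta$ with mean $\theta$ and rank at most $g$.
\end{lem}
\begin{proof}
Let $\Xi(U)$ be the sum of $\prod_{t\in J}(-\theta_t)$ over all $g$-sparse $J\subset U$. By inclusion--exclusion, \eqref{e:sh} defines a unique signed measure of total mass $1$. The indicator vector of a set $J$ that is not sparse has mass zero. That of a sparse $J$ has mass $\Xi(U)\prod_{t\in J}\theta_t$, where $U$ is the set of points at distance at least $g$ from $J$.

Let $U\ne\varnothing$, $t:=\max U$ and $U':=U\setminus\{t\}$. We show by induction on $|U|$ that $\Xi(U)\ge(1-\frac1{2g})\Xi(U')>0$. We have $\Xi(U)=\Xi(U')-\theta_t\Xi(U'')$, where $U''$ is obtained from $U'$ by deleting the largest element at most $g-1$ times. By induction $\Xi(U'')\le(1-\frac1{2g})^{1-g}\Xi(U')\le2\Xi(U')$, and the claim follows. So the measure is non-negative.

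The moments \eqref{e:sh} factorize across any gap of length $g$, so $\alpha(g)=0$. For constant $\theta$ they are consistent and shift-invariant, and a finitely dependent stationary process is ergodic. Finally, the row $H_\theta(u\,\cdot)$ is a multiple of one of $g$ fixed rows. Which one depends only on the number of trailing zeros of $u$, capped at $g-1$ and taken to be $g-1$ if $u$ has no non-zero letter.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:thr}]
Let $L\ge(2r-2)g+1$. Take $f(x):=\sum_{j\ge1}2^{-j}V_jx^j$, where the $V_j$ are independent and uniform on $[-1,1]$. Distinct laws on $\X$ differ in some moment, so the $m_a$ are almost surely distinct. Condition on such an $f$, and run Algorithm~\ref{alg} with $\beta=1/2$.

Fix any $\beta'<1/2$. By Theorem~\ref{t:alg}(ii), for large $n$ the run at level $\beta'$ satisfies $|\hat\kappa-\kappa|\le\hat R\le C'\sqrt n<N$ with probability at least $1-2\beta'$, where $C'$ does not depend on $n$. On this event the run at level $1/2$ with the same $\omega$ has a smaller radius, and so returns the same $\hat\kappa$. Hence $\hat\kappa-\kappa=O_P(\sqrt n)$ given $f$, and by dominated convergence also unconditionally.

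Now let $L\le L':=(2r-2)g$. Map $\nu_0$ and $\nu_1$ of Lemma~\ref{l:path} into $[0,1/(4g)]$ by a common injective affine map. Let $n$ be a multiple of $L'$, and cut the time axis into blocks of length $L'$. Under prior $i\in\{0,1\}$, draw a value from $\nu_i$ for each block, independently. Let $\theta_t$ be the value of the block containing $t$, and generate $\x$ by \eqref{e:sh}. Given the draws, this is a sample from $\mathcal M_g$ whose regimes are the $r$ processes $H_\theta$ with $\theta$ an atom of $\nu_i$. Almost surely every $\pi_a$ has a positive limit, and $\kappa/n\to(1-\operatorname{col}(\nu_i))/L'$.

A $g$-sparse set meets each block in at most $2r-2$ points. So the average of \eqref{e:sh} over the draws involves only moments of $\nu_i$ of order at most $2r-2$. Thus $\x$ has the same law under both priors. If the changes were countable, dominated convergence would make $\hat\kappa/n$ converge in probability to two different constants under this one law.
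\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:low}]
Take $A,\eta,\nu_t$ from Lemma~\ref{l:path}. Put $s:=L\Delta^2$, and let $c$ be so small that $A^2s\le1/4$. Cut $1..n$ into $\lfloor N\rfloor$ blocks with lengths between $L$ and $2L$. Under $P_t$, draw an atom $u$ from $\nu_t$ for each block, independently. Fill the block with independent binary variables whose signs $\xi_j:=2X_j-1$ have mean $\Delta u$.

With respect to the uniform law, a block of length $l$ has density
\[
p_t(\xi)=\int\prod_{j=1}^l(1+\Delta u\xi_j)\,d\nu_t(u)=\sum_{J\subset\{1..l\}}\Delta^{|J|}\mu_{|J|}(t)\prod_{j\in J}\xi_j .
\]
Jensen's inequality, the bound $\log(1+y)\ge y-y^2$ for $|y|\le1/2$, and $\mu_1=0$ give $p_t\ge\exp(-2A^2s)\ge1/2$. By Parseval's identity, the $\chi^2$-divergence between $p_t$ and $p_{t'}$ is at most
\[
2\sum_{k\ge2r-1}\binom lk(A\Delta)^{2k}(t-t')^2\le4(2A^2s)^{2r-1}(t-t')^2 .
\]
The same bound holds for the Kullback--Leibler divergence, which adds over blocks. By Pinsker's inequality, the laws of $\x$ under $P_t$ and $P_{t'}$ are within $W|t-t'|$ in total variation, where $W:=(2N(2A^2s)^{2r-1})^{1/2}$.

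We have $\E_t\kappa=(\lfloor N\rfloor-1)(1-\operatorname{col}(\nu_t))$ and $\operatorname{Var}_t\kappa\le N$. Split $[0,1]$ into $\lceil4W\rceil$ equal intervals. For $N\ge4$, the end-points $t,t'$ of one of them satisfy
\[
G:=|\E_t\kappa-\E_{t'}\kappa|\ge\frac{(\lfloor N\rfloor-1)\,|\!\operatorname{col}(\nu_0)-\operatorname{col}(\nu_1)|}{\lceil4W\rceil}\ge c_1\min\{N,\sqrt Ns^{1/2-r}\},
\]
where $c_1>0$ depends only on $r$. The two corresponding laws of $\x$ are within $1/4$ in total variation.

If $N_0$ is large and $c$ is small, then $G\ge16\sqrt N$. By Chebyshev's inequality, each of the events $\{|\kappa-\E\kappa|\ge G/4\}$ and $\{\min_a\pi_a<\eta\}$ then has probability at most $1/16$ under either prior. Suppose that an estimator had $P(|\hat\kappa-\kappa|\ge G/4)<1/4$ for every outcome of the draws with $\min_a\pi_a\ge\eta$. The events $\{|\hat\kappa-\E_t\kappa|<G/2\}$ and $\{|\hat\kappa-\E_{t'}\kappa|<G/2\}$ would have probability greater than $5/8$ under $P_t$ and $P_{t'}$, respectively. They are disjoint, which contradicts the bound on total variation. It remains to take $c\le c_1/4$.
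\end{proof}

\subsection{Proof of Theorem~\ref{t:dep}}
Here $\C$ is either of the two classes in the theorem. A \emph{configuration} $\gamma$ consists of distinct $\rho_1,\dots,\rho_r\in\C$, a probability vector $(\pi_a)$, and numbers $q_{ab}\in[0,1]$ for $a\ne b$. Put $q_a:=\sum_{b\ne a}q_{ab}$ and $q(\gamma):=\sum_aq_a$. For words of \emph{any} length define
\begin{equation}\label{e:F}
F_\gamma(w):=\sum_a(\pi_a-|w|q_a)\rho_a(w)+\sum_{a\ne b}q_{ab}\sum_{w=uv,\ u\ne\varnothing}\rho_a(u)\rho_b(v).
\end{equation}
In the configuration of a sample, $nq_{ab}$ is the number of changes from $a$ to $b$, so that $q(\gamma)=\kappa/n$.

\begin{lem}\label{l:neg}
If $F_\gamma=F_{\gamma'}$ on all words, then $q(\gamma)=q(\gamma')$.
\end{lem}
\begin{proof}
Write $\rho^m$ for the marginal of $\rho$ on $\X^m$. The values of $F_\gamma$ on words of length $m$ determine the signed measure
\[
F^m:=\sum_a(\pi_a-mq_a)\rho_a^m+\sum_{a\ne b}q_{ab}\sum_{j=1}^m\rho_a^j\otimes\rho_b^{m-j}.
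\]
It suffices to show that $q(\gamma)=-\lim_m\frac1m\inf_EF^m(E)$, where $E$ ranges over Borel sets. Clearly $F^m(E)\ge-mq(\gamma)$.

Let $k:=\lfloor\sqrt m\rfloor$. The regimes are distinct and ergodic, so there are classifiers $\X^k\to\{1..r\}$ whose error probability under each regime is at most some $e_k\to0$. Let $E$ be the event that the first $k$ and the last $k$ coordinates receive the same label. Then $\rho_a^m(E)\ge1-2e_k$. For $a\ne b$ and $k\le j\le m-k$ we have $(\rho_a^j\otimes\rho_b^{m-j})(E)\le2e_k$. Hence
\[
F^m(E)\le1-mq(\gamma)(1-4e_k)+2kq(\gamma)=-mq(\gamma)+o(m).\qedhere
\]
\end{proof}

\begin{lem}\label{l:fin}
There is a finite $L_0$ such that $F_\gamma$ and $F_{\gamma'}$ agree on all words whenever they agree on words of length at most $L_0+1$. For the class of rank at most $d$ one may take $L_0=4rd-2$.
\end{lem}
\begin{proof}
Suppose that the ranks are at most $d$. Let $V_a$ be the span of the functions $\rho_a(x\,\cdot)$ over all words $x$, so that $\dim V_a\le d$. Define a linear map on functions of words by
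\[
(\Psi_a\phi)(y):=-q_a|y|\phi(y)+\sum_{b\ne a}q_{ab}\sum_{y=uv,\ u\ne\varnothing}\phi(u)\rho_b(v).
\]
Splitting the inner sum in \eqref{e:F} according to where $u$ ends gives
\[
F_\gamma(x\,\cdot)=\sum_a(\pi_a-|x|q_a)\rho_a(x\,\cdot)+\sum_{a\ne b}q_{ab}\!\!\sum_{x=uv,\ u\ne\varnothing}\!\!\rho_a(u)\rho_b(v\,\cdot)+\sum_a\Psi_a\rho_a(x\,\cdot).
\]
This function lies in $\sum_a(V_a+\Psi_aV_a)$. So $F_\gamma$ has rank at most $2rd$, and $G:=F_\gamma-F_{\gamma'}$ has rank at most $4rd$.

We finish with a standard argument for weighted automata. Let $w$ be a shortest word with $G(w)\ne0$, and let $m:=|w|$. The matrix $(G(w_{1..i}w_{j+1..m}))_{i,j=0..m}$ is triangular with diagonal entries $G(w)$. Hence $m+1\le4rd$.

For an analytic family, each $F_\gamma(w)-F_{\gamma'}(w)$ is an analytic function of the parameters of $\gamma$ and $\gamma'$, which lie in a compact cube. By Proposition~\ref{p:fr}, the ideal generated by these functions is generated by finitely many of them. Where those vanish, all do. Let $L_0$ bound the lengths of the corresponding words.
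\end{proof}

\begin{lem}\label{l:cpt}
The class $\C$ is the union of compact sets $\K_1\subset\K_2\subset\cdots$.
\end{lem}
\begin{proof}
An analytic family is a continuous image of a cube, hence compact. Now let $\rho$ be stationary of rank $k\le d$. Choose words $u_1,\dots,u_k$ and $v_1,\dots,v_k$ such that $A:=(\rho(u_iv_j))$ is invertible. Let $A_0:=(\rho(u_i0v_j))$, where $0$ is the letter zero, and let $Z:=A^{-1}A_0$.

Let $\lambda(x)$ be the row vector $(\rho(xv_j))_j$ and $\mu(y)$ the column vector $(\rho(u_iy))_i$. Then $\rho(xy)=\lambda(x)A^{-1}\mu(y)$. Hence $\lambda(x0)=\lambda(x)Z$ and
\[
\rho(x0^my)=\lambda(x)Z^mA^{-1}\mu(y).
\]
In particular $AZ^m$ has entries in $[0,1]$. So the Ces\`aro means of $Z^m$ converge to a projection onto the fixed space of $Z$, which has dimension $k-\operatorname{rank}(A-A_0)$.

By the ergodic theorem, the Ces\`aro limit of $\rho(x0^my)$ is $\E_\rho\,\bar x\bar y$, where a bar denotes conditional expectation given the invariant $\sigma$-algebra. This Gram matrix therefore has rank $k-\operatorname{rank}(A-A_0)$. Its rank is at least one. It equals one exactly when all $\bar x$ are constant, that is, when $\rho$ is ergodic.

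Thus $\C$ is the union, over $k\le d$ and the countably many choices of words, of the sets
\[
\{\rho\text{ stationary}:\operatorname{rank}\rho\le k\}\cap\{\det A\ne0,\ \operatorname{rank}(A-A_0)\ge k-1\}.
\]
Each is the intersection of a closed and an open subset of a compact metric space, and so is a countable union of compact sets.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:dep}]
\textbf{1.} We first show that $F_\gamma$ can be estimated on short words. Let $L\ge L_0$, with $L_0$ from Lemma~\ref{l:fin}. For $1\le|w|\le L+1$ put
\[
\hat F(w):=\frac1n\sum_{t=0}^{n-|w|}w(X_{t+1..t+|w|}).
\]
A segment of length $l$ contains $l-|w|+1\ge0$ of these windows. Every other window contains exactly one change, and each change occurs once in each of the $|w|-1$ possible positions. The segments are independent, so the configuration $\gamma$ of the sample satisfies
\[
\E\hat F(w)=F_\gamma(w)-(|w|-1)\rho_{s_n}(w)/n .
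\]

Fix $w$ and $j$. Let $\sigma_m(\rho)$ be the standard deviation under $\rho$ of the sum of $w$ over $m$ consecutive windows. It is continuous in $\rho$, subadditive in $m$, and at most $m$. It is $o(m)$ for ergodic $\rho$. For any $\epsilon>0$, finitely many of the open sets $\{\sigma_m<\epsilon m\}$ cover $\K_j$. Hence there is $C$ such that $\sigma_l\le\epsilon l+C$ on $\K_j$ for all $l$.

If the regimes lie in $\K_j$, the sum over the windows inside segments thus has variance at most $2\epsilon^2n^2+2C^2n$. The sum over the remaining windows has variance at most $3nL^2$, because each change contributes at most $L$ and the contributions of non-adjacent changes are independent. So $\E|\hat F(w)-F_\gamma(w)|\to0$, uniformly over the labels and over regimes in $\K_j$.

\textbf{2.} Next we define the estimator. Let $D(F,F'):=\sum_wc_w|F(w)-F'(w)|$, where $1\le|w|\le L+1$ and the weights $c_w$ are positive and summable. Let $\Gamma_j$ be the compact set of configurations whose regimes lie in $\K_j$ at mutual distance at least $1/j$. Let $\epsilon_j(n)$ be the supremum of $\E D(\hat F,F_\gamma)$ over samples of length $n$ with configuration $\gamma\in\Gamma_j$, and zero if there are none. It is non-decreasing in $j$, and by Step~1 it tends to zero for each $j$.

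The estimator takes the smallest $j$ for which some $\hat\gamma\in\Gamma_j$ satisfies
\[
D(\hat F,F_{\hat\gamma})<\sqrt{\epsilon_j(n)}+1/n .
\]
It picks the first such $\hat\gamma$ in a fixed dense sequence of $\Gamma_j$ and returns $\hat\kappa:=nq(\hat\gamma)$. If there is no such $j$, it returns $0$.

For fixed regimes, the true configuration $\gamma$ lies in the same $\Gamma_{j_*}$ for all $n$. By Markov's inequality, $D(\hat F,F_\gamma)\le\sqrt{\epsilon_{j_*}(n)}$ with probability tending to $1$. On this event $j\le j_*$, so $\hat\gamma\in\Gamma_{j_*}$ and $D(F_{\hat\gamma},F_\gamma)\le2\sqrt{\epsilon_{j_*}(n)}+1/n$. The functions $D(F_{\gamma'},F_\gamma)$ and $|q(\gamma')-q(\gamma)|$ are continuous on the compact set $\Gamma_{j_*}^2$. By Lemmas~\ref{l:neg} and~\ref{l:fin}, the second vanishes wherever the first does. Hence $q(\hat\gamma)-q(\gamma)\to0$ in probability. This proves (ii) and the first claim of (i).

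\textbf{3.} Finally, let $L\le L':=(2r-3)d$. Use Lemma~\ref{l:sh} with $g=d$, and cut the time axis into independent blocks of length $L'$. Odd-numbered blocks follow $H_0$, so they consist of zeros. Each even-numbered block follows $H_{j/(8rd)}$, with $j$ drawn independently for each block. The index $j\in\{0..2r-2\}$ has probability $2^{3-2r}\binom{2r-2}j$, and it ranges over the even values under the first prior and over the odd values under the second.

In both cases there are exactly $r$ regimes, counting $H_0$. They are ergodic, have rank at most $d$, and almost surely have positive limiting frequencies. Adjacent zero blocks merge into one segment of $H_0$, so the samples belong to $\mathcal I(\C)$. The two priors have equal moments up to order $2r-3$, and a $d$-sparse subset of a block has at most $2r-3$ points. So $\x$ has the same law under both. But $\kappa/n$ tends to $(1-2^{3-2r})/L'$ under the first and to $1/L'$ under the second. As in the proof of Theorem~\ref{t:thr}, the changes are not countable.
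\end{proof}

\section{An Example}\label{s:ex}
The smallest case can be computed by hand. Let the observations be independent tosses of $r=2$ unknown coins.

\textbf{Segments of length two.} Choose a coin independently for each pair of tosses. In one scenario the coins have biases $1/4$ and $3/4$ and are equally likely. In another they have biases $0$ and $5/8$ and probabilities $1/5$ and $4/5$. In both, the bias has mean $1/2$ and second moment $5/16$, so the data have the same law. Yet $\kappa/n$ tends to $1/4$ in the first scenario and to $4/25$ in the second.

\textbf{Segments of length at least three.} Now let the switching pattern be arbitrary. With indices modulo $n$, put $A_j:=\sum_tX_tX_{t+j}$ and $A_{jk}:=\sum_tX_tX_{t+j}X_{t+j+k}$. By Lemma~\ref{l:gap}, the statistics
\[
\frac1n\sum_tX_t,\qquad\frac{2A_1-A_2}n,\qquad\frac{3A_{11}-A_{12}-A_{21}}n
\]
are unbiased for the first three moments of the bias at a uniformly chosen time. Let $v$ and $w$ be the variance and third central moment computed from them. Then $4v+w^2/v^2$ estimates the squared difference $\Delta^2$ of the two biases. The same lemma shows that $\E(A_1-A_2)$ equals $\Delta^2/2$ times the number of changes on the circle. Hence
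\[
\hat\kappa=\frac{2(A_1-A_2)}{4v+w^2/v^2}
\]
is within $O_P(\sqrt n)$ of $\kappa$, provided that each coin is used a positive fraction of the time.

\section{Discussion}\label{s:disc}
\citet{KR13} connected the counting of change-points with clustering by applying a clustering algorithm to long, approximately located segments. The connection survives when no segment can be located. For independent data, counting has exactly the threshold of identifying a mixture from known groups. This threshold grows with $r$, so no constant segment length suffices without a bound on the number of regimes.

Our assumptions on dependence are stronger than theirs, and with short segments some strengthening is unavoidable. Theorem~\ref{t:dep}(i) rules out unrestricted ergodic regimes. Unrestricted dependence between segments is ruled out as well. Take two non-degenerate coins, and let all segments of a coin be prefixes of one sample path. With probability bounded away from zero the data consist of zeros, whether the segments all have length $L$ or all have length $2L$.

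Several questions remain open. The rate in Theorem~\ref{t:alg} is shown to be sharp only for bounded $g$ and small $L\Delta^2$. It cannot be sharp once $L\Delta^2$ exceeds a large multiple of $\log n$, since $\kappa$ can then be found exactly. For processes of rank $d$ we have determined the threshold up to a constant factor. The estimator in Theorem~\ref{t:dep} comes with no rate and is not computationally efficient. It would be useful to have an explicit estimator with error $O_P(\sqrt n)$ for hidden Markov regimes.

\end{document}
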